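# On the Consistency of Nearest Neighbors under Dynamic Time Warping

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor classification under dynamic time warping (DTW) is the standard baseline for time series. The classical guarantees of Stone and of Cover and Hart do not cover it, because DTW is not a metric and the series may have unbounded length. We settle whether the rule is universally consistent. Viewing DTW as an *augmented distance*, we bound its error through three factors: *alignment* of labels, *concentration* of data, and *hubness*. This leads to a characterization of universal consistency that needs neither symmetry nor the triangle inequality. We then show that no series, however long, is the unique nearest neighbor of more than $2^{O(\ell d)}$ series with length $\ell$ and $d$ channels. Both classical guarantees follow for DTW, and we also prove them for the Fréchet distance between polygonal curves. The result is sharp: DTW with cost exponent $p$ and a length-dependent normalization is universally consistent exactly when $p\ge1$ and the normalization favors no length over that of the query.

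## 1 Introduction

Dynamic time warping (Sakoe & Chiba, 1978) compares two time series after stretching them to match. Combined with the nearest-neighbor rule, it has long been the method against which new time series classifiers are measured (Ding et al., 2008; Bagnall et al., 2017).

Two theorems justify nearest neighbors in Euclidean space. The $k$-NN rule approaches the Bayes error for every distribution (Stone, 1977), and the 1-NN rule asymptotically errs at most twice as often as the Bayes rule (Cover & Hart, 1967; Devroye, 1981). The second fact is quoted in support of 1-NN evaluation for time series (Ding et al., 2008). However, DTW violates the triangle inequality, and even among metric spaces both theorems can fail in infinite dimension (Cérou & Guyader, 2006). To our knowledge, neither has been proved or refuted for DTW.

Practice raises further questions. Can long series, which have many possible alignments, crowd the correct neighbors out? Is it harmless to divide the cost by the lengths of the series, or to use a cost exponent below one (Herrmann et al., 2023)?

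We answer these questions with an idea that Huang et al. (2023) introduced for contrastive learning. They measure two samples by the smallest distance between their augmented views, and they describe the data by the mass $\sigma$ of sets with diameter $\delta$ in that distance. Their mechanism is that samples become close by having nearby views. DTW is such a distance, where the augmentation repeats entries.

The same mechanism can replace the triangle inequality. Suppose that many samples have one sample $z$ as their nearest neighbor. Each has a view near some view of $z$. If the views of $z$ are concentrated in a few small balls, two of the samples approach the same ball from nearly the same direction. One of them is then at least as close to the other as it is to $z$, a contradiction. So few samples can depend on $z$, and a rare set of misleading examples does little harm.

Section 3 turns this observation into an error bound and a characterization. Section 4 applies them to warping distances, and Section 5 determines which modifications break consistency. Our contributions are: 1) a criterion for consistency that assumes no symmetry or triangle inequality; 2) a bound on the hubness of DTW that is independent of the length of the hub; 3) the Stone and Cover–Hart theorems for DTW, the Fréchet distance, and finite augmentations; 4) an exact classification of the exponents and length normalizations for which DTW is consistent.

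## Related Work

**Consistency of Nearest Neighbors.** In complete separable metric spaces, universal consistency is equivalent to sigma-finite Nagata dimension (Preiss, 1983; Cérou & Guyader, 2006; Collins et al., 2020; Pestov, 2025). Theorem 2 extends this equivalence beyond metrics. Its negative half follows the Cantor construction of that literature. Its positive half uses the counting of sample points from Collins et al. and the treatment of ties from Chaudhuri & Dasgupta (2014). We replace their covering arguments with a fractional cover, related to fractional domination in digraphs (Harutyunyan et al., 2018). The criterion alone does not decide the case of DTW, which requires the geometric bound of Theorem 3.

**Invariant Distances.** Minimum distances between sets of views also appear as tangent distance (Simard et al., 1993) and in multiple-instance learning (Wang & Zucker, 2000). Existing guarantees for time series assume that classes are generated from templates (Chen et al., 2013; Aldroubi et al., 2025). Gottlieb et al. (2017) study a different, compression-based classifier for semimetrics. Jain (2019) describes anomalies of DTW nearest neighbors caused by repeated entries, and Radovanović et al. (2010) study DTW hubs empirically.

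## 2 Problem Formulation

Let $\mathcal X$ be a Polish space. A *dissimilarity* is a continuous function $\rho:\mathcal X^2\to[0,\infty]$ with $\rho(x,x)=0$. Its first argument is the query, and $B(x,r)=\{y:\rho(x,y)\le r\}$. Our main examples are augmented distances
$$d_A(x,y)=\inf_{u\in A(x),\,v\in A(y)}\|u-v\|,$$
where $A(x)$ is the set of views of $x$.

Let $(X,Y)\in\mathcal X\times\{0,1\}$, let $\mu$ be the law of $X$, and let $\eta(x)=\mathbb P[Y=1\mid X=x]$. The Bayes error is $\mathrm{Err}^*=\mathbb E\min\{\eta(X),1-\eta(X)\}$.

Given $n$ independent examples, the $k$-NN rule orders them by $\rho(x,X_i)$ and breaks ties with independent uniform keys $U_i\in[0,1]$. It averages the first $k$ labels to get $\eta_n(x)$ and predicts $G_n(x)=\mathbb I[\eta_n(x)\ge1/2]$. We write $\mathrm{Err}(G_n)$ for its error conditional on the examples and keys.

The rule cannot separate two atoms at dissimilarity zero, so we require the augmentation to preserve labels. A distribution is **aligned** if there is a Borel set $\Omega$ of full measure such that
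$$x,y\in\Omega,\quad \rho(x,y)=0\quad\Longrightarrow\quad\eta(x)=\eta(y).$$
This imposes no continuity or margin. If $\rho$ is a metric, every distribution is aligned.

We call $\rho$ **universally consistent** if $\mathbb E\,\mathrm{Err}(G_n)\to\mathrm{Err}^*$ for every aligned distribution whenever $k\to\infty$ and $k/n\to0$. We want to know which warping distances have this property.

## 3 Consistency Guarantee of Nearest Neighbors

We first adapt the $(\sigma,\delta)$-measure of Huang et al. (2023). They use one set of small diameter for each class, and we allow any finite number.

**Definition 1 (Main part).** A Borel set $S$ is a $(\sigma,\delta,N)$-*main part* if $\mu(S)\ge\sigma$ and $S$ can be partitioned into $N$ Borel cells such that $\rho(x,y)\le\delta$ whenever $x,y$ share a cell.

A query in a main part soon has many close neighbors. These neighbors might still come mostly from a rare exceptional set. The next definition controls that possibility.

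**Definition 2 (Stars and hubness).** Points $x_1,\dots,x_m$ are the leaves of a *star around* $z$ if
$$\rho(x_a,z)<\rho(x_a,x_b)\qquad\text{for all }a\ne b.$$
A Borel function $h:\mathcal X\to[1,\infty)$ is a *hubness bound* for $S$ if, for every $z\in\mathcal X$, each star around $z$ with leaves in $S$ has at most $h(z)$ leaves. The set $S$ has *bounded hubness* if $h$ can be chosen constant.

The center $z$ need not belong to $S$. Stars survive small perturbations, so a set of bounded hubness has a closure with the same bound. We may therefore take such sets to be Borel.

**Lemma 3.1.** *Let $S,W$ be Borel sets and let $h$ be a hubness bound for $S$. Put $\theta(x)=\sup_r\mu(B(x,r)\cap W)/\mu(B(x,r))$, with $0/0=0$. For every $t>0$,*
$$\mu\{x\in S:\theta(x)>t\}\le\frac2t\int_W h\,d\mu.$$

Thus a set $W$ of small total hubness is a small fraction of every neighborhood of most queries. This gives a finite-sample guarantee.

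**Theorem 1.** *Let $M$ be a Borel set such that $|\eta(x)-\eta(y)|\le\varepsilon$ whenever $x,y\in M$ and $\rho(x,y)\le\delta$. Let $S\subseteq M$ be a $(\sigma,\delta,N)$-main part with hubness bound $h$, and put $H=\int_{\mathcal X\setminus M}h\,d\mu$. For $1\le k<n$,*
$$\mathbb E\,\mathrm{Err}(G_n)-\mathrm{Err}^*\le(1-\sigma)+\frac{N(k+1)}{n+1}+2\varepsilon+6\sqrt H+\frac1{\sqrt k}.$$
*For $k=1$,*
$$\big|\mathbb E\,\mathrm{Err}(G_n)-2\,\mathbb E[\eta(1-\eta)]\big|\le(1-\sigma)+\frac{2N}{n+1}+\varepsilon+3\sqrt H.$$

All proofs appear in the appendix. As a simple case, suppose that labels are deterministic and different classes are more than $\delta$ apart. Then $\varepsilon=H=0$, and the 1-NN error is at most $(1-\sigma)+2N/(n+1)$.

In general, the bound has three factors. Alignment enters through $\varepsilon$, concentration through $(\sigma,\delta,N)$, and hubness through $H$. For any aligned distribution, the first two can be controlled by discarding a set of small mass. Only hubness depends on the geometry of $\rho$, and it decides the problem.

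**Theorem 2.**

*(a) Suppose that the distribution is aligned and $\mathcal X$ is a countable union of Borel sets, each with a $\mu$-integrable hubness bound. Then:*

1. *$\mathbb E\,\mathrm{Err}(G_n)\to\mathrm{Err}^*$ if $k\to\infty$ and $k/n\to0$;*
2. *$\mathrm{Err}(G_n)\to\mathrm{Err}^*$ almost surely if also $k/\log n\to\infty$;*
3. *for $k=1$, $\mathbb E\,\mathrm{Err}(G_n)\to2\,\mathbb E[\eta(1-\eta)]\le2\,\mathrm{Err}^*$.*

*(b) Suppose that $\rho(x,y)=0$ defines an equivalence relation. Then $\rho$ is universally consistent if and only if $\mathcal X$ is a countable union of sets of bounded hubness.*

### 3.1 Bounding Hubness via Concentration of Views

The following lemma extends Stone's cone argument from a single point to a set of views.

**Lemma 3.2.** *Let $u_1,\dots,u_m$ lie in a $D$-dimensional normed space, and let $r_a\ge0$ satisfy $\|u_a-u_b\|>r_a$ for all $a\ne b$. Suppose that each $u_a$ is within $r_a$ of a point of a set $\Pi$. If $N$ closed balls of radius $r=\min_a r_a$ cover $\Pi$, then $m\le2N5^D$.*

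Consider a star for $d_A$ with finite view sets. Put $r_a=d_A(x_a,z)$, and let $u_a$ be a view of $x_a$ that attains this distance. By the definition of augmented distance,
$$\|u_a-u_b\|\ge d_A(x_a,x_b)>r_a.$$
Taking $\Pi=A(z)$ gives the hubness bound $h(z)=2\cdot5^D|A(z)|$. Moreover, $d_A$ becomes continuous once each sample is represented together with its list of views. Theorem 2(a) now applies.

**Corollary 3.3.** *Let $A(x)$ be a nonempty finite list of views in $\mathbb R^D$ that depends measurably on $x$. If $\mathbb E|A(X)|<\infty$ and the distribution is aligned, then conclusions 1–3 hold for $d_A$.*

This covers arbitrary finite collections of crops, masks or shifts. The transformations need not be continuous or form a group.

## 4 Warping Distances Have Bounded Hubness

We now take $\mathcal X=\bigsqcup_{\ell\ge1}(\mathbb R^d)^\ell$, the space of all finite series with $d$ channels. Write $|x|$ for the length of $x$ and $\|x\|_p=(\sum_i\|x_i\|^p)^{1/p}$, with the maximum when $p=\infty$.

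### 4.1 Dynamic Time Warping

Let $A(x)$ contain all series obtained by replacing each entry of $x$ with one or more consecutive copies. Then
$$\mathrm{DTW}_p(x,y)=\min\{\|u-v\|_p:u\in A(x),\ v\in A(y),\ |u|=|v|\}.$$
For given lengths, this is a minimum over finitely many warping paths, so it is continuous. Let $\bar x$ denote $x$ with consecutive repeats deleted. Then $\mathrm{DTW}_p(x,y)=0$ exactly when $\bar x=\bar y$.

Corollary 3.3 does not apply, since there are infinitely many views and their dimensions are unbounded. Even after we restrict to $\ell$ entries, a long series $z$ offers on the order of $|z|^\ell$ choices. The key observation is that these choices are concentrated. If one series of length $\ell$ is within $r$ of $z$, then they all lie in $2^{O(\ell d)}$ balls of radius $r$.

**Theorem 3.** *Let $1\le p\le\infty$, and let $\rho$ be a dissimilarity such that*
$$\rho(x,y)\ge\mathrm{DTW}_p(x,y)\ \text{ for all }x,y,\qquad \rho(x,y)\le\|x-y\|_p\ \text{ when }|x|=|y|.\tag{1}$$
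*Every star whose leaves have length $\ell$ has at most $8^\ell15^{\ell d}$ leaves, whatever the length of its center. Hence conclusions 1–3 of Theorem 2 hold for every aligned distribution.*

Condition (1) holds for DTW itself and for the discrete Fréchet distance ($p=\infty$). It also holds with warping windows that admit the diagonal and with nonnegative penalties for warping steps. The theorem assumes nothing about the moments of the entries or of the length.

If series almost surely have no consecutive repeats, alignment is automatic, and the rule reaches the Bayes error for arbitrary labels. For any other distribution, we can first replace $X$ by $\bar X$, as Jain (2019) proposes. The rule then reaches the Bayes error of $(\bar X,Y)$, which is the least error of any warping-invariant classifier.

The exponential dependence on $\ell d$ is necessary. Near a series without repeats, $\mathrm{DTW}_2$ between series of that length equals the Euclidean distance. Euclidean space contains exponentially many unit vectors at mutual distance greater than one.

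### 4.2 Fréchet Distance

A series $x$ of length $\ell$ also defines a polygonal curve $\gamma_x:[1,\ell]\to\mathbb R^d$ by linear interpolation. Take as its views the curves $\gamma_x\circ\phi$, where $\phi:[0,1]\to[1,\ell]$ is a continuous nondecreasing surjection. The augmented distance in the supremum norm is the Fréchet distance $d_F$.

Views can now slide along edges, so the covering behind Theorem 3 is unavailable. We use instead that corners of nearby curves must be matched close to each other.

**Theorem 4.** *Under $d_F$, the space $\mathcal X$ is a countable union of sets of bounded hubness. Hence conclusions 1–3 of Theorem 2 hold for every aligned distribution on polygonal curves, with no bound on the number of vertices.*

## 5 Study of Modifications That Create Hubs

Theorem 3 uses both inequalities in (1) with constant exactly one. This section shows that small departures can destroy consistency.

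**Different Exponents and Normalizations.** For these two choices we obtain a complete classification.

**Theorem 5.** *On series of length at least two, let*
$$\rho(x,y)=\frac{\mathrm{DTW}_p(x,y)}{w(|x|,|y|)},\qquad 0<p\le\infty,\quad w>0.$$
*Then $\rho$ is universally consistent if and only if*
$$p\ge1\qquad\text{and}\qquad w(\ell,\ell')\le w(\ell,\ell)\ \text{ for all }\ell,\ell'\ge2.$$
*Otherwise, for every sequence $k=o(n)$ and every $\varepsilon\in(0,1)$, some aligned distribution on at most two lengths has $\mathrm{Err}^*=0$ and $\limsup_n\mathbb E\,\mathrm{Err}(G_n)\ge1-\varepsilon$.*

In particular, dividing by the sum or the maximum of the lengths fails already on lengths two and three. Dividing by the minimum is safe. The proof also shows that the fractional $\ell_p$ distances recommended by Aggarwal et al. (2001) are not universally consistent on $\mathbb R^2$. That example is close to the failure of Besicovitch covering for snowflaked products (Le Donne & Rigot, 2016).

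**Distributions with Densities.** The counterexamples in Theorem 5 are singular, and they fail along a subsequence of sample sizes. With unbounded lengths, both restrictions can be removed.

**Proposition 5.1.** *Let $d=1$, $1\le p<\infty$ and $\rho(x,y)=\mathrm{DTW}_p(x,y)^p/(|x|+|y|)$. For every $\varepsilon\in(0,1)$, there is a distribution with a Lebesgue density on each length and with $\mathrm{Err}^*=0$, such that $\liminf_n\mathbb E\,\mathrm{Err}(G_n)\ge1-\varepsilon$ for every sequence $k=o(n)$.*

**Linearized Augmentations.** Tangent distance replaces each orbit of a transformation group by its tangent. This approximation can also create hubs.

**Proposition 5.2.** *For rotations of $\mathbb R^3$ about an axis, the augmented distance between full orbits is universally consistent. If $L$ generates the rotations and the views are the tangent segments $\{x+sLx:|s|\le1\}$, the augmented distance is not universally consistent, even for rotation-invariant labels.*

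These are worst-case statements, and they do not rank the variants on any particular benchmark.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

**A fractional cover.** Take finitely many balls $B_i=B(x_i,r_i)$, $i\in T$, with centers in $S$. We claim that there are weights $\lambda_i\ge0$ such that
$$\sum_i\lambda_i\mathbb I[x_j\in B_i]\ge1\quad(j\in T),\qquad \sum_i\lambda_i\mathbb I[z\in B_i]\le2h(z)\quad(z\in\mathcal X).\tag{2}$$

Put $a_{ij}=\mathbb I[x_j\in B_i]$, so $a_{ii}=1$. Consider the symmetric two-player game in which playing $j$ against $i$ costs $a_{ij}$. It has a symmetric equilibrium (Nash, 1951). That is, there is a probability vector $q$ such that each $j$ in its support minimizes $\sum_iq_ia_{ij}$. The minimum $v$ is positive because $a_{jj}=1$. With $\lambda=q/v$, we obtain
$$c_j:=\sum_i\lambda_ia_{ij}\ge1,\qquad c_j=1\ \text{ whenever }\lambda_j>0.$$

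Fix $z$, and put $T_z=\{i:z\in B_i\}$ and $\Lambda=\sum_{i\in T_z}\lambda_i$. Join distinct $i,j\in T_z$ when $a_{ij}+a_{ji}\ge1$. An independent set of this graph gives a star around $z$, since its members satisfy $\rho(x_i,z)\le r_i<\rho(x_i,x_j)$.

The theorem of Motzkin & Straus (1965) states that a graph with adjacency matrix $J$ and independence number $\alpha$ satisfies $\lambda^\top(I+J)\lambda\ge(\sum_i\lambda_i)^2/\alpha$ for all $\lambda\ge0$. Therefore
$$\frac{\Lambda^2}{h(z)}\le\sum_{i,j\in T_z}\lambda_i\lambda_j(a_{ij}+a_{ji})\le2\sum_{j\in T_z}\lambda_jc_j=2\Lambda,$$
which proves (2).

**Passing to $\mu$.** By right continuity in $r$, we may restrict to rational radii and $r=\infty$. This makes the events below measurable.

Draw $X_1,\dots,X_n$ independently from $\mu$, with empirical measure $\mu_n$. Let $T$ contain those $i$ for which $X_i\in S$ and some ball $B_i$ centered at $X_i$ satisfies $\mu_n(B_i\cap W)>t\mu_n(B_i)$. By (2),
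$$\frac{|T|}n\le\sum_i\lambda_i\mu_n(B_i)\le\frac1t\sum_i\lambda_i\mu_n(B_i\cap W)\le\frac2t\int_Wh\,d\mu_n.$$
Taking expectations gives $\mathbb P[1\in T]\le\frac2t\int_Wh\,d\mu$. If $X_1\in S$ and $\theta(X_1)>t$, the strong law of large numbers puts $1$ in $T$ for all large $n$, almost surely. Fatou's lemma completes the proof. ∎

### A.2 Proof of Theorem 1

Define $\theta$ as in Lemma 3.1 with $W=\mathcal X\setminus M$. Since $\theta\le1$,
$$\int_S\theta\,d\mu\le\inf_{t>0}(t+2H/t)\le3\sqrt H.\tag{3}$$

Fix $x\in S$. Let $R$ and $U$ be the dissimilarity and the key of its $(k+1)$-st neighbor. Conditional on $(R,U)$, the first $k$ examples, listed in random order, are independent. Their labels follow $\eta$, and their common marginal is proportional to
$$(1-U)\,\mu|_{\{y:\rho(x,y)<R\}}+U\,\mu|_{B(x,R)}.\tag{4}$$
The first set is empty or an increasing union of closed balls. Hence this marginal gives $W$ probability at most $\theta(x)$. Writing $\bar\eta=\mathbb E[\eta_n(x)\mid R,U]$, we obtain
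$$|\bar\eta-\eta(x)|\le\varepsilon+\theta(x)\qquad\text{when }R\le\delta.\tag{5}$$

Now let the query $X$ be random. If $X\in S$ and $R>\delta$, its cell contains at most $k+1$ of the points $X,X_1,\dots,X_n$. At most $N(k+1)$ of these points lie in such cells. By exchangeability,
$$\mathbb P[X\notin S\text{ or }R>\delta]\le(1-\sigma)+\frac{N(k+1)}{n+1}.\tag{6}$$

The excess error at $x$ is at most $\min\{1,2|\eta_n(x)-\eta(x)|\}$. Also, $\mathbb E[|\eta_n(x)-\bar\eta|\mid R,U]\le1/(2\sqrt k)$. Combining these facts with (3), (5) and (6) gives the first bound.

For $k=1$, the conditional error at $x$ is $\eta(x)(1-\bar\eta)+(1-\eta(x))\bar\eta$. It differs from $2\eta(x)(1-\eta(x))$ by at most $|\bar\eta-\eta(x)|$. The same three inequalities give the second bound. ∎

### A.3 Proof of Theorem 2(a)

Fix $\varepsilon\in(0,1/2)$. Choose finitely many of the given sets whose union $Q$ has mass at least $1-\varepsilon$. A subset of a star is a star, so the sum $h$ of their bounds is an integrable hubness bound for $Q$.

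Apply Lusin's theorem to the finite measure $h\,d\mu$. It gives a compact $M\subseteq\Omega$ on which $\eta$ is continuous, with $\int_{\mathcal X\setminus M}h\,d\mu\le\varepsilon^2$. By alignment, $\rho$ is positive on the compact set
$$\{(x,y)\in M^2:|\eta(x)-\eta(y)|\ge\varepsilon\}.$$
Choose $\delta>0$ smaller than all its values there.

By continuity, every point has a neighborhood of $\rho$-diameter at most $\delta$. Finitely many such neighborhoods cover $M$. Since $h\ge1$, the set $S=Q\cap M$ is a $(1-2\varepsilon,\delta,N)$-main part for some finite $N$. Theorem 1 bounds the limiting discrepancies in conclusions 1 and 3 by $10\varepsilon$. Letting $\varepsilon\to0$ proves both.

For conclusion 2, almost every $x\in S$ lies in a cell of positive mass. Since $k/n\to0$, such an $x$ almost surely has $R\le\delta$ for all large $n$. Hoeffding's inequality gives
$$\mathbb P[|\eta_n(x)-\bar\eta|>\varepsilon]\le2e^{-2k\varepsilon^2},$$
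which is summable in $n$. By Borel–Cantelli and (5), $\limsup_n|\eta_n(x)-\eta(x)|\le2\varepsilon+\theta(x)$ almost surely. Fubini's theorem, the reverse Fatou lemma and (3) give $\limsup_n\mathrm{Err}(G_n)\le\mathrm{Err}^*+12\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence. ∎

### A.4 Proof of Theorem 2(b)

We isolate the construction, since Appendix C uses it again.

**Lemma A.1.** *Let $K\subseteq\mathcal X$ be nonempty and closed, and let $Z\subseteq\mathcal X$. Suppose that every nonempty relatively open subset of $K$ contains the leaves of arbitrarily large stars with centers in $Z$. For every sequence $k_n=o(n)$ and every $\varepsilon\in(0,1)$, there is a distribution with class $0$ in $K$ and class $1$ in $Z$ such that*
$$\mathrm{Err}^*=0,\qquad\limsup_n\mathbb E\,\mathrm{Err}(G_n)\ge1-\varepsilon.$$
*It is aligned if $\rho=0$ is an equivalence relation, or if $\rho$ is positive on $K\times Z$ and $Z\times K$.*

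*Proof.* We build nested families of relatively open cells. Level $j$ has $P_j$ cells, and $\rho\ge\gamma_j>0$ between the closures of different cells. Start with the single cell $K$ and $\gamma_0=1$.

Given level $j$, put $w_j=\varepsilon2^{-j-1}/P_j$. Choose $n_j$, larger than all earlier choices, such that $n_jw_j\ge2^{j+1}k_{n_j}$. Then choose $m_j\ge\max\{2,2^jn_j\}$.

Inside each cell, take a nonempty relatively open set of $\rho$-diameter less than $\gamma_j$. Choose a star with $m_j$ leaves in that set, and give its center $z\in Z$ mass $w_j$ and label $1$. By continuity, the leaves have relatively open neighborhoods $O_a$, with closures in that set, such that
$$\sup_{x\in\bar O_a}\rho(x,z)<\inf_{x\in\bar O_a,\,y\in\bar O_b}\rho(x,y)\qquad(a\ne b).\tag{7}$$
We also make their diameters at most $2^{-j}$ in a fixed complete metric for $\mathcal X$. These neighborhoods are the cells of level $j+1$, and (7) supplies $\gamma_{j+1}>0$.

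Every infinite branch of cells determines one point of $K$. Let $C$ be the set of these points. Choosing each child uniformly defines a nonatomic probability measure on $C$. Give it weight $1-\varepsilon$ and label $0$. The centers form a countable set of total mass $\varepsilon$, so $\mathrm{Err}^*=0$.

Fix $x\in C$. Let $O_a$ be its cell at level $j+1$, and let $z$ be the corresponding center. Every $y\in C\setminus O_a$ satisfies $\rho(x,y)>\rho(x,z)$. For sibling cells this is (7), which also shows that $\rho(x,z)<\gamma_j$. For all other cells, $\rho(x,y)\ge\gamma_j$.

Draw $n_j$ examples. The probability that one with label $0$ lies in $O_a$ is at most $n_j/m_j\le2^{-j}$. By Chebyshev's inequality, the probability that fewer than $k_{n_j}$ equal $z$ is at most $4/(n_jw_j)\le2^{1-j}$. Outside these events, all $k_{n_j}$ neighbors of $x$ have label $1$. Thus
$$\mathbb E\,\mathrm{Err}(G_{n_j})\ge(1-\varepsilon)(1-3\cdot2^{-j}).$$

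Distinct points of $C$ have positive dissimilarity. If $\rho=0$ is an equivalence relation, each center is therefore equivalent to at most one point of $C$. These points form a null set for class $0$, and discarding them proves alignment. Under the other hypothesis, alignment is immediate. ∎

Sufficiency in Theorem 2(b) follows from part (a). For necessity, let $V$ be the union of all open sets that are countable unions of sets of bounded hubness. By the Lindelöf property, $V$ is itself such a union.

If $\mathcal X$ is not such a union, then $K=\mathcal X\setminus V$ is nonempty and closed. Let $O$ be an open set that meets $K$. If $O\cap K$ had bounded hubness, then $O\subseteq(O\cap K)\cup V$ would force $O\subseteq V$, a contradiction. Lemma A.1 therefore applies with $Z=\mathcal X$. ∎

### A.5 Proof of Lemma 3.2

Each $u_a$ is within $r_a+r$ of the center of a covering ball. Fix one center $c$, consider the points assigned to it, and put $t_a=\|u_a-c\|$.

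The points with $t_a\le2r$ are more than $r$ apart. A volume comparison bounds their number by $5^D$. When $r=0$, there is at most one.

Suppose that $2r<t_b\le t_a$ and that the unit vectors $(u_a-c)/t_a$ and $(u_b-c)/t_b$ are within $1/2$. Then
$$\|u_a-u_b\|\le(t_a-t_b)+\frac{t_b}2\le r_a+r-\frac{t_b}2<r_a,$$
contrary to the hypothesis. The remaining points thus have directions more than $1/2$ apart, and there are at most $5^D$ such directions. Summing over the $N$ centers proves the lemma. ∎

## B Proofs for Section 4

### B.1 Dynamic Time Warping

*Proof of Theorem 3.* Let $x^1,\dots,x^m$, with $m\ge2$, be series of length $\ell$ that form a star around $z$. Put $r_a=\rho(x^a,z)$, and order them so that $r=r_1$ is smallest. By (1),
$$\|x^a-x^b\|_p\ge\rho(x^a,x^b)>r_a\qquad(a\ne b).$$
Define
$$\Pi=\{(z_{j(1)},\dots,z_{j(\ell)}):1\le j(1)\le\dots\le j(\ell)\le|z|\}.$$
In an optimal warping of $x^a$ with $z$, keep one matched pair for each entry of $x^a$. Discarding the other pairs cannot increase the cost, so $x^a$ is within $r_a$ of a point of $\Pi$.

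It remains to cover $\Pi$. In an optimal warping of $x^1$ with $z$, keep one pair for each entry of $z$. This gives a nondecreasing map $i:[|z|]\to[\ell]$ such that
$$z_j=x^1_{i(j)}+e_j,\qquad\|e\|_p\le r.\tag{8}$$

Classify the selections $j(\cdot)$ by two pieces of data. The first is the list $n_1,\dots,n_q$ of the lengths of the constant runs of $j(\cdot)$. These sum to $\ell$, so there are $2^{\ell-1}$ possible lists. The second is the nondecreasing map $i\circ j:[\ell]\to[\ell]$, for which there are at most $4^\ell$ possibilities.

Fix a class. By (8), its points have the form $c+Tv$. Here $c$ is fixed, $T$ repeats the $t$-th entry $n_t$ times, and $v$ belongs to
$$B=\{v\in(\mathbb R^d)^q:\|v\|_p\le r\}.$$
The last statement holds because $v$ consists of entries of $e$ with distinct indices.

Let $\Delta$ multiply the $t$-th entry by $n_t^{1/p}$. Then $\|Tv\|_p=\|\Delta v\|_p$, so $TB$ is isometric to $\Delta B$. Also $B\subseteq\Delta B$. For $r>0$, a maximal $r$-separated subset of $\Delta B$ therefore has size at most
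$$\frac{\operatorname{vol}(\Delta B+\frac12B)}{\operatorname{vol}(\frac12B)}\le3^{qd}\det\Delta\le3^{qd}\prod_{t=1}^q2^{(n_t-1)d}\le3^{\ell d}.$$
Balls of radius $r$ around this subset cover $\Delta B$. For $r=0$, the class contains only one point.

Thus $2^{\ell-1}4^\ell3^{\ell d}$ balls of radius $r$ cover $\Pi$. Lemma 3.2 with $D=\ell d$ gives $m\le8^\ell15^{\ell d}$. Since there are countably many lengths, Theorem 2(a) applies. ∎

### B.2 Fréchet Distance

*Proof of Theorem 4.* The function $d_F$ is a pseudometric, and $d_F(x,y)\le\|x-y\|_\infty$ for equal lengths. In particular, it is continuous.

Call a series *reduced* if consecutive vertices differ and no interior vertex lies on the segment joining its neighbors. Every series is at distance zero from a reduced one, and replacing leaves by equivalent series preserves a star. It therefore suffices to cover the reduced series of each length $\ell$ by countably many sets of bounded hubness. These series form an open subset of $\mathbb R^{\ell d}$.

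**Step 1: a local lower bound.** We show that each reduced $x^*$ has an open neighborhood $O$ and a constant $c>0$ such that
$$d_F(x,y)\ge c\|x-y\|_\infty\qquad(x,y\in O).\tag{9}$$

First, matchings of sufficiently small cost between curves sufficiently near $x^*$ pair only parameters within $1$ of each other. Suppose otherwise, and take a sequence of counterexamples. Each matching is a monotone path in $[1,\ell]^2$, and it is 1-Lipschitz when parametrized by the sum of its coordinates. The Arzelà–Ascoli theorem gives a limit $(\phi,\psi)$ with $\phi\ne\psi$ and $\gamma_{x^*}\circ\phi=\gamma_{x^*}\circ\psi$. Equal curves traverse equal arc lengths, and arc length along $\gamma_{x^*}$ is strictly increasing. Hence $\phi=\psi$, a contradiction.

Next, fix an interior vertex $i$. The two edges leaving $x_i^*$ are nonzero and do not point in opposite directions. So there are a unit vector $e$ and $\beta>0$ such that, for all $x$ near $x^*$,
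$$\langle e,\gamma_x(t)-x_i\rangle\ge\beta\|\gamma_x(t)-x_i\|\qquad(|t-i|\le1).$$
A matching of small cost $r$ pairs $y_i$ with some $\gamma_x(t)$ and $x_i$ with some $\gamma_y(t')$, where $t,t'\in[i-1,i+1]$. The second pair gives
$$\langle e,y_i\rangle\le\langle e,\gamma_y(t')\rangle\le\langle e,x_i\rangle+r.$$
The first pair then gives $\beta\|\gamma_x(t)-x_i\|\le2r$. Thus $\|x_i-y_i\|\le(1+2/\beta)r$. Endpoints are always matched to each other, and (9) follows.

**Step 2: radial growth.** For $x\in O$, put $f_x(u)=d_F(x,x+u)$. This function is Lipschitz. It is also semialgebraic. Indeed, the free space of each pair of edges is convex, so a feasible matching can be taken piecewise linear with at most $2\ell$ pieces (Alt & Godau, 1995). The condition $d_F\le r$ is then a first-order formula over the reals.

Bolte et al. (2009) prove that every locally Lipschitz semialgebraic function $f$ is semismooth. In particular, it has directional derivatives, and
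$$f(u)-f(0)-f'(u;u)=o(\|u\|)\qquad(u\to0).$$
Together with (9), this gives $s(x)>0$ such that $f_x'(u;u)\ge\frac c2\|u\|_\infty$ whenever $\|u\|_\infty\le s(x)$. Integrating along a ray yields
$$f_x(u)-f_x(tu)\ge\frac c2(1-t)\|u\|_\infty\qquad(0\le t\le1,\ \|u\|_\infty\le s(x)).\tag{10}$$

Countably many neighborhoods $O$ cover the reduced series. Split each into countably many sets $S$ whose $\|\cdot\|_\infty$-diameter is at most $\inf_{x\in S}s(x)$.

**Step 3: counting leaves.** Take a star with leaves $x^a\in S$ and radii $r_a=d_F(x^a,z)$, where $r=r_1$ is smallest. Put $t_a=\|x^a-x^1\|_\infty$. The leaves are more than $r$ apart, so at most $(1+8/c)^{\ell d}$ of them have $t_a\le4r/c$.

Suppose that $4r/c<t_b\le t_a$ and that the directions from $x^1$ to $x^a$ and $x^b$ are within $c/4$. Let $y$ lie on the segment from $x^1$ to $x^a$, at distance $t_b$ from $x^1$. Then $\|y-x^b\|_\infty\le ct_b/4$. By (10), applied at $x^a$,
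$$d_F(x^a,x^b)\le d_F(x^a,x^1)-\frac{ct_b}2+\frac{ct_b}4\le r_a+r-\frac{ct_b}4<r_a.$$
This contradicts the definition of a star. The remaining directions are therefore more than $c/4$ apart, and the star has at most $2(1+8/c)^{\ell d}$ leaves. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5

Suppose that both conditions hold. Multiplying $\rho(x,y)$ by $w(|x|,|x|)$ does not change the order of the neighbors of any query. The resulting dissimilarity satisfies (1), so Theorem 3 applies.

For the converse, we use scalar series, which embed in every dimension $d$. The relation $\rho=0$ is an equivalence relation, so it suffices to find the stars required by Lemma A.1.

**A favored length.** Suppose that $\kappa=w(\ell,\ell)/w(\ell,\ell')<1$. Let $K$ consist of the series $(a,0,\dots,0)$ of length $\ell$, and let $Z$ consist of the series $(b,0,\dots,0)$ of length $\ell'$. The DTW distance between any two of these is the absolute difference of their first entries.

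Fix $b\in\mathbb R$, $s>0$ and $0<\tau<1-\kappa$, and put $a_i=b+s\tau^i$. For $i\ne j$,
$$|a_i-a_j|\ge s\tau^i(1-\tau)>\kappa|a_i-b|.$$
Any finite number of the corresponding series thus form a star around $(b,0,\dots,0)\in Z$. A suitable choice of $b$ and $s$ places the leaves in any nonempty open subset of $K$.

**An exponent below one.** Let $K=Z=\mathbb R^2$ be the series of length two. First entries and last entries must be matched, so $\mathrm{DTW}_p(x,y)=\|x-y\|_p$ on $K$.

We construct leaves $(s_i,3^{-i})$ around the origin, choosing positive $s_1<s_2<\cdots$ in turn. For $j<i$, we need
$$(s_i-s_j)^p+(3^{-j}-3^{-i})^p>\max\{s_i^p+3^{-ip},\ s_j^p+3^{-jp}\}.$$
The left side exceeds the second term of the maximum when $s_i$ is large. For the first term, note that
$$(3^{-j}-3^{-i})^p-3^{-ip}\ge(2^p-1)3^{-ip}>0,$$
while $s_i^p-(s_i-s_j)^p\to0$ as $s_i\to\infty$, because $p<1$. So stars of every size exist. Scaling and translation place them in any nonempty open subset of $K$. ∎

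### C.2 Proof of Proposition 5.1

With probability $1-\varepsilon$, draw a uniform series in $[0,1]^2$ and give it label $0$. For each $j\ge1$, with probability $\varepsilon2^{-j}$, give label $1$ to
$$(b,\ c,\ c+\xi_3,\ \dots,\ c+\xi_m),\qquad m=\lceil4^{jp}\rceil.$$
Here $b,c$ are uniform on $[0,1]$, the $\xi_i$ are uniform on $[0,4^{-j-2}]$, and all are independent. Each length has a density, so the distribution is aligned. The length determines the label.

Fix $x=(a,a')\in[0,1]^2$ and $r\in(4^{-j-1},4^{-j}]$. Class $0$ gives the ball $B(x,r^p)$ mass at most $64r^2$.

Consider a series of type $j$ with $|a-b|\le4^jr/2$ and $|a'-c|\le r/4$. Match $a$ with $b$, and match $a'$ with all other entries. The cost is at most $2m(r/2)^p\le mr^p$, so the series lies in the ball. Class $1$ therefore gives the ball mass at least
$$\varepsilon2^{-j}\cdot\frac{4^jr}2\cdot\frac r4=\frac{\varepsilon2^jr^2}8.$$
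The proportion of class $0$ in $B(x,r^p)$ thus tends to zero as $r\to0$.

Every ball of positive radius around $x$ has positive mass. Since $k=o(n)$, the radius $R$ in (4) tends to zero in probability. Hence $\mathbb E[1-\eta_n(x)]\to0$, and Markov's inequality gives $\mathbb P[G_n(x)=1]\to1$. Integrating over class $0$ proves the claim. ∎

### C.3 Proof of Proposition 5.2

For full orbits, $d_A(x,z)$ is the distance from the orbit of $x$ to the single point $z$. Lemma 3.2 with $\Pi=\{z\}$ bounds every star by $2\cdot5^3$, so Theorem 2(a) applies.

For tangent segments, write $L(x_1,x_2,x_3)=(-x_2,x_1,0)$ and take
$$K=\{(a,0,0):1\le a\le2\},\qquad Z=\{(1,1,t):t>0\}.$$
The segments of points in $K$ are parallel, and their augmented distance is $|a-a'|$. The point $(a,0,0)$ has the view $(a,2-a,0)$, while $(1,1,t)$ has the view $(a,2-a,t)$. All views preserve the third coordinate, so the augmented distance between these two points is exactly $t$.

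Every finite subset of $K$ is therefore a star around $(1,1,t)$ for small enough $t>0$. Lemma A.1 gives an aligned distribution on which the rule is inconsistent. Its label is $\mathbb I[x_3\ne0]$, which is invariant under the rotations. ∎
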